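# Time and memory limits of real-time quadratic optimization with banded matrices and indicator variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse smoothing problems with $n$ bounded observations and a matrix whose bandwidth $k$ and condition number $\kappa$ are fixed. Gómez, Han and Lozano approximate the optimal value within an additive error $\varepsilon$ by a decision diagram whose width is polynomial in $N=n/\varepsilon$, with an exponent of order $k\sqrt\kappa$ for large $\kappa$. We determine the best exponents that hold for all fixed $\kappa$. Up to logarithmic factors, $nN^{(k-1)/2}$ operations suffice, and a one-pass algorithm needs to retain only $N^{(k-1)/(k+1)}$ bits between observations. For $k\ge2$, any smaller exponent fails for some constant $\kappa$. The time lower bound assumes the Strong Exponential Time Hypothesis. The memory lower bound is unconditional, and it allows randomization and unlimited preprocessing. Both use purpose-built matrices. For $\varepsilon=1$, polylogarithmic memory suffices with bandwidth one, while bandwidth two requires $n^{\Omega(1)}$ bits for every $\kappa>1$.

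## 1 Introduction

This paper concerns the resources needed to approximate

$$
f^*=\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\tfrac12\|y-x\|_2^2+\tfrac12x^\top Rx+\mu\|x\|_0. \tag{1}
$$

Here $y$ is a time series, $R\succeq0$ is a regularization matrix, and $\|x\|_0$ counts nonzero entries. With one indicator variable per entry, (1) is a mixed-integer quadratic problem with matrix $Q=I+R$. Let $\mathcal M(k,\kappa)$ be the class of instances satisfying

$$
Q_{ij}=0\ \text{ for }|i-j|>k,\qquad I\preceq Q\preceq\kappa I,\qquad 0\le\mu\le1,\qquad\|y\|_\infty\le1 .
$$

The goal is to estimate $f^*$ within an additive error $\varepsilon$. Throughout, $N=n/\varepsilon\ge2$.

### 1.1 Monitoring problems

In monitoring applications $Q$ is known in advance and the observations arrive one at a time. Gómez, Han and Lozano (2024) compile $Q$ offline into a decision diagram and then solve a shortest path problem online. They propose this approach for devices with little processing power and memory. Their Theorem 1 estimates $f^*$ within $\varepsilon$ using a diagram of width $O(N^{k/|\log\gamma_\kappa|})$, where $\gamma_\kappa=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This raises two questions. How far can the exponent be reduced? And must the memory grow polynomially with the horizon, given that the entries of $Q^{-1}$ decay geometrically away from the diagonal?

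Tridiagonal instances can be solved exactly in $O(n^2)$ time (Liu et al. 2023). Bandwidth two is NP-hard, as reported by Fattahi and Gómez (2026). Bienstock and Chen (2024) obtain an exponent that does not depend on $\kappa$. Their algorithm takes time $O(n(2/\epsilon)^{2k})$, where $\epsilon$ is a constraint tolerance in a rescaled formulation. Choi et al. (2026) extend approximate diagrams to other sparsity patterns. Efficient exact methods exist under a margin condition (Bhathena et al. 2026) and for random data (Fattahi and Gómez 2026). We know of no earlier lower bound on the exponent of an approximation scheme for (1), or on the memory it needs.

### 1.2 Overview of the results

We prove the following bounds. Upper bounds omit logarithmic factors.

| Resource | Sufficient, for every fixed $\kappa$ | Necessary, for $k\ge2$, $\eta>0$ and a constant $\kappa=\kappa(k,\eta)$ |
|---|---|---|
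| Total time | $nN^{(k-1)/2}$ (Theorem 1) | $(1/\varepsilon)^{(k-1)/2-\eta}$, under the Strong Exponential Time Hypothesis (Theorem 2) |
| Bits kept between observations | $N^{(k-1)/(k+1)}$ (Theorem 1) | $N^{(k-1)/(k+1)-\eta}$, for $1\le\varepsilon\le n^{1-\eta}$ (Theorem 3) |

The upper bounds use a state of dimension $k-1$. A table of mesh $h$ then has about $h^{-(k-1)}$ entries and loses $O(h^2)$ each time it is used. Using it at every step gives the time exponent. Using it once per buffer of $h^{-(k-1)}$ observations gives the memory exponent.

The main result is the memory lower bound. We show that (1) can simulate a nondeterministic machine with $k-1$ real registers. Because $\kappa$ is fixed, the registers leak geometrically, so their contents must be refreshed repeatedly. Copying through a spare register would waste one dimension, which for $k=2$ is the only one. We therefore refresh an almost full register in place.

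The tool for this is a quadratic version of the recursion that Carstensen (1983) and Mulmuley and Shah (2001) developed for parametric shortest paths. With $D$ levels and $P$ choices per level, the version in Gajjar and Radhakrishnan (2019) has coefficients bounded by $P^{O(D^2)}$. Ours has coefficients $O(P^{2D})$ for fixed $D$, and this is what makes the exponents match.

The lower bounds concern the worst case over $\mathcal M(k,\kappa)$. We claim nothing about particular filters such as moving averages. The exponents are sharp as the constant $\kappa$ grows, and for $\kappa$ close to one the exponent of Gómez et al. is smaller. The time lower bound counts preprocessing time.

### 1.3 Outline and notation

Section 2 gives the model and two known results. Section 3 proves the upper bounds. Section 4 converts register programs into instances of (1). Sections 5 and 6 prove the lower bounds on time and memory.

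**Notation.** We write $[n]=\{1,\dots,n\}$ and $r=k-1$. The principal submatrix of $Q$ indexed by $S$ is $Q_S$. Unmarked norms are Euclidean or spectral. Constants in $O(\cdot)$ may depend on $k$, $\kappa$ and other parameters declared fixed, but never on $n$ or $\varepsilon$.

## 2 Background

**Definition 1 (Online algorithm).** An online algorithm knows $n,Q,\mu,\varepsilon$ and reads $y_1,\dots,y_n$ once, in order. It may use unlimited computation, the current time index and a read-only random string. For every $y\in[-1,1]^n$, its final output must be within $\varepsilon$ of $f^*$ with probability at least $2/3$. Its *memory* is the largest number of bits it keeps between consecutive observations.

Anything computed from $Q$ alone, such as a decision diagram, is free in this model. So is temporary workspace.

**Lemma 1 (Demko, Moss and Smith 1984).** *If $Q$ has bandwidth $k$ and $I\preceq Q\preceq\kappa I$, then $|(Q_S^{-1})_{ij}|\le2\gamma_\kappa^{|i-j|/k}$ for all $S\subseteq[n]$ and $i,j\in S$.*

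The statement for a submatrix follows from the one for $Q$ by padding with an identity matrix. In particular, $Q_S^{-1}$ has absolute row sums $O(1)$.

**Lemma 2 (Abboud et al. 2022).** *Assume the Strong Exponential Time Hypothesis (SETH). For every $\zeta>0$ there is $\delta>0$ such that Subset Sum with $q$ items and target $t$ cannot be solved in time $O(t^{1-\zeta}2^{\delta q})$.*

## 3 Approximation with less time and memory

**Theorem 1.** *Fix $k\ge1$ and $\kappa>1$. For instances in $\mathcal M(k,\kappa)$:*

*(a) A point $x$ with $f(x)\le f^*+\varepsilon$ can be found with $O(nN^{(k-1)/2}\log^2N)$ arithmetic operations.*

*(b) There is a deterministic online algorithm with memory $O(N^{(k-1)/(k+1)}\log^2(nN))$ whose running time is polynomial in $n$ and $N$.*

### 3.1 States of dimension $k-1$

Let $x^*$ be optimal, with support $S^*$. By Lemma 1, all vectors $Q_S^{-1}y_S$, and hence $x^*$, have entries bounded by a constant $U$. The gradient of the smooth part of $f$ at $x^*$ vanishes on $S^*$. Hence every $x$ supported in $S^*$ satisfies

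$$
f(x)\le f^*+\tfrac\kappa2\|x-x^*\|^2, \tag{2}
$$

even if $x$ is charged $\mu$ for every index in $S^*$. Write $f=\sum_if_i$, where

$$
f_i(x)=\tfrac12y_i^2-y_ix_i+\tfrac12Q_{ii}x_i^2+x_i\sum_{j<i}Q_{ij}x_j+\mu\,\mathbf 1[x_i\ne0].
$$

The term $f_i$ involves only $y_i$ and $x_{i-k},\dots,x_i$. For $i\notin[n]$ we set $x_i=0$ and $f_i=0$. Given $h\in(0,1]$, let $G=h\mathbb Z\cap[-U-1,U+1]$.

**Lemma 3.** *There are $m=O(\log(2/h))$ and numbers $\hat x_i\in G$, each computed from $Q$ and $y_{i-m},\dots,y_{i+m}$, with the following property. Any $2m+1$ consecutive integers include an* anchor*, that is, an index $p$ with $x^*_p=0$ or $|x^*_p-\hat x_p|\le2h$.*

*Proof.* Let $W=[i-m,i+m]\cap[n]$, and let $\hat x_i$ be the grid point nearest to $(Q_W^{-1}y_W)_i$. Suppose that $x^*$ has no zero in $[i-m,i+m]$. By stationarity, $Q_Wx^*_W-y_W$ has bounded entries and vanishes outside the first and last $k$ positions of $W$. Lemma 1 gives $|x_i^*-(Q_W^{-1}y_W)_i|=O(\gamma_\kappa^{m/k})$. This is at most $h$ for a suitable $m$, so $i$ is an anchor. ∎

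The *window* at $p$ is $(x_{p-k+1},\dots,x_p)$. A *state* at $p$ is a value of this window with $x_p\in\{0,\hat x_p\}$ and the other $r$ entries in $G$. There are $O(h^{-r})$ states at each position. At an anchor, the window of $x^*$ can be rounded to a state by moving each entry at most $2h$ and leaving its zeros unchanged.

### 3.2 Fast transitions

The next lemma extends the coordinatewise computation of discrete Legendre transforms (see Lucet 1997) to a general bilinear coupling.

**Lemma 4.** *Let $\phi:G^r\to\mathbb R\cup\{\infty\}$ and $\|B\|\le\kappa$. With $O(h^{-r}\log(2/h))$ operations in total, one can find for every $v\in G^r$ a point $u\in G^r$ that minimizes $\phi(u)+u^\top Bv$ within $O(h^2)$.*

*Proof.* Suppose first that $B$ is lower triangular. Start from $\phi_0=\phi$ and compute

$$
\phi_i(v_1,\dots,v_i,u_{i+1},\dots,u_r)=\min_{u_i\in G}\big\{\phi_{i-1}(v_1,\dots,v_{i-1},u_i,\dots,u_r)+u_i(Bv)_i\big\}.
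$$

As a function of $v_i$, this is the lower envelope of $|G|$ lines, which can be evaluated on $G$ with $O(|G|\log|G|)$ operations. The function $\phi_r$ is the exact minimum. An upper triangular $B$ is treated in the reverse order.

In general, partial pivoting gives $B=\Pi\mathsf L\mathsf U$ with a permutation $\Pi$ and bounded triangular factors. Put $a=\mathsf L^\top\Pi^\top u$ and $b=\mathsf Uv$. Then

$$
u^\top Bv=\min_w\big\{\|w-a\|^2+\|w+b\|^2\big\}-\tfrac12\|a\|^2-\tfrac12\|b\|^2 .
$$

The minimizer $w=(a-b)/2$ is bounded. Restricting $w$ to a bounded grid of mesh $h$ raises the minimum by at most $rh^2/2$. We now pass from $\Pi^\top u$ to $w$, and from $w$ to $v$, by two triangular transforms. ∎

*Proof of Theorem 1.* (a) Form a graph on the states at positions $-k<p\le n+k$. Join each state at $p$ to each state at $p'$ whenever $k\le p'-p\le k+2m$. The arc length is the minimum of $\sum_{p<i\le p'}f_i$ over real values of the variables between the two windows, each of which is charged $\mu$. A path from a position $p\le0$ to position $n+k$ yields a point $x$ with $f(x)$ at most the path length.

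Conversely, start at $p'=n+k$ and move repeatedly to the largest anchor $p\le p'-k$, until $p\le0$. By Lemma 3 these moves follow arcs. Positions between the windows are not anchors, so they belong to $S^*$. Rounding the windows of $x^*$ and applying (2) gives a path of length at most $f^*+O(nh^2)$.

Fix $p,p',x_p,x_{p'}$, and let $u,v$ be the remaining entries of the two windows. The arc length has the form $\phi(u)+u^\top Bv+\psi(v)$. Here $B$ is a block of a Schur complement of a principal submatrix of $Q$, so $\|B\|\le\kappa$. Banded elimination gives the coefficients in $O(m)$ operations. Thus $O(nm)$ applications of Lemma 4 find a path within $O(nh^2)$ of the shortest. Take $h=cN^{-1/2}$ for a small constant $c$.

(b) Truncate each observation to $O(\log N)$ bits. Optimal solutions are bounded, so this changes $f^*$ by at most $\varepsilon/3$. Set

$$
h=cN^{-1/(k+1)},\qquad\Lambda=(2m+k+1)\big\lceil N^{(k-1)/(k+1)}\big\rceil .
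$$

For $1\le j\le n/\Lambda$, call $\{j\Lambda-2m,\dots,j\Lambda\}$ the $j$th *zone*. Let $G'$ be the refinement of $G$ with mesh $h/\lceil\sqrt\Lambda\rceil$. Let $X$ be the set of points in $(G')^n$ for which every zone contains a position whose window is a state.

Round $x^*$ to a state at one anchor in each zone, and to $G'$ elsewhere. By (2),

$$
f^*\le\min_Xf\le f^*+O(nh^2/\Lambda)\le f^*+\varepsilon/3
$$

when $c$ is small. Rounding each $f_i$ to a multiple of $\varepsilon/(3n)$ costs at most another $\varepsilon/3$.

The algorithm keeps the last $O(\Lambda)$ observations and a table for the latest processed zone. For each state at each position $p$ of that zone, the table gives the least value of $\sum_{i\le p}f_i$ among partial points that end in the state and satisfy the conditions of earlier zones. The next table is computed $m$ steps after the next zone ends, or at the end of the stream. It and the final answer are obtained by shortest path computations on windows in $(G')^k$, which take polynomial time. The algorithm keeps $O(\Lambda+mh^{-r})$ numbers of $O(\log(nN))$ bits. ∎

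## 4 Register programs as monitoring problems

**Definition 2 (Register program).** A program with $r$ registers, leak $\rho\in(0,1)$ and block length $L$ has steps $t=1,\dots,T$. Step $t$ has increments $v_t,v_t'\in\mathbb R^r$, a symmetric matrix $H_t$ with $\|H_t\|\le1$, and a *price* $p_t\in[0,1]$. A *run* is a vector $b\in\{0,1\}^T$. It determines register contents by $s_0=0$ and

$$
s_t=a_ts_{t-1}+b_tv_t+v_t',\qquad a_t=\begin{cases}\rho^L&\text{if }t\equiv1\pmod L,\\1&\text{otherwise.}\end{cases}
$$

The cost of the run is $\sum_t(s_t^\top H_ts_t+p_tb_t)$. The least cost is the *value* of the program, denoted $\mathrm{val}$. The program has *magnitude* $V\ge1$ if all increments have norm at most $V$.

The matrices $H_t$ may be indefinite. This freedom is used in Section 6.

**Proposition 1.** *Fix $r\ge1$, $\gamma\in(0,1)$ and $\kappa>\Omega^2$, where $\Omega=(1+\gamma)/(1-\gamma)$. There are constants $\mu,c_0>0$ such that every program with $r$ registers, leak $\rho=\gamma^2$ and magnitude $V$ can be converted into an instance in $\mathcal M(r+1,\kappa)$ with $n=2(r+1)T+r$ and*

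$$
f^*=c_0\rho^{2L}V^{-2}\,\mathrm{val}+o_0+\sum_{t=1}^{T+1}o_t. \tag{3}
$$

*Neither $Q$ nor $o_0$ depends on the prices. The vector $y$ splits into $T+1$ consecutive groups. The $t$th group and the number $o_t=O(1)$ depend on no prices other than $p_{t-1},p_t$. If $\gamma$ and the program are rational and $L\le T$, the conversion takes polynomial time.*

*Proof.* Let $\tau>0$ be a small constant, chosen last. Implied constants do not depend on $\tau$ or on the program.

**Step 1: the cost as a function of signs.** Let $\bar t\in[L]$ be the position of step $t$ in its block. Put $\tilde s_t=\rho^{\bar t}s_t$, $\tilde v_t=\rho^{\bar t}v_t$, $\tilde H_t=\rho^{-2\bar t}H_t$ and $\sigma_t=2b_t-1$. Then

$$
\tilde s_t=\bar s_t+\tfrac12\sum_{i\le t}\rho^{t-i}\sigma_i\tilde v_i,
$$

where $\bar s_t$ does not depend on the run and has norm $O(V)$. For $i<j$, the coefficient of $\sigma_i\sigma_j$ in the cost is

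$$
\rho^{j-i}\,\tilde v_i^\top\Big(\tfrac12\sum_{t\ge j}\rho^{2(t-j)}\tilde H_t\tilde v_j\Big).
$$

The vector in parentheses has norm $O(\rho^{-2L}V)$. The coefficient of $\sigma_i$ is $O(\rho^{-2L}V^2)$. After multiplication by $\tau^2\rho^{2L}V^{-2}$, the cost therefore equals, up to an additive constant,

$$
E(\sigma)=\sum_{i<j}\rho^{j-i}g_i^\top g_j'\,\sigma_i\sigma_j+\sum_ih_i\sigma_i,\qquad\|g_i\|,\|g_i'\|,|h_i|=O(\tau).
$$

The price $p_i$ affects only $h_i$ and, linearly, the additive constant.

**Step 2: a convex quadratic.** Introduce vectors $\xi_0,\dots,\xi_T\in\mathbb R^r$ and scalars $w_t,w_t'$. Define $\alpha_t,\beta_t\in\mathbb R^r$ by

$$
\rho\alpha_t+\beta_t=g_t,\qquad\alpha_t+\rho\beta_t=-\rho g_t'/2 .
$$

Both have norm $O(\tau)$. With $\ell_t=\alpha_t^\top\xi_{t-1}+\beta_t^\top\xi_t$, let

$$
\mathcal W=\|\xi_0\|^2+\sum_t\frac{\|\xi_t-\rho\xi_{t-1}\|^2}{1-\rho^2},
$$

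$$
F_1=\mathcal W+\sum_t\Big[(w_t-w_t'-\ell_t+h_t/2)^2+2(1+\gamma)w_tw_t'-2(w_t+w_t')\Big].
$$

Given $\sigma$, impose $w_t'=0$ if $\sigma_t=1$ and $w_t=0$ if $\sigma_t=-1$. Minimizing the $t$th bracket over the other scalar gives $-1-2\sigma_t\ell_t+h_t\sigma_t$.

The matrix of $\mathcal W$ has an inverse with blocks $\rho^{|i-j|}I$. Minimizing over $\xi$ therefore gives $\sigma_i\sigma_j$, for $i<j$, the coefficient

$$
-2\rho^{j-i-1}(\rho\alpha_i+\beta_i)^\top(\alpha_j+\rho\beta_j)=\rho^{j-i}g_i^\top g_j'.
$$

So the restricted minimum of $F_1$ is $E(\sigma)$ plus a constant independent of $\sigma$ and of the prices.

**Step 3: reducing the bandwidth.** Introduce $\xi_t'\in\mathbb R^r$ and order the variables as

$$
\xi_0,\ w_1,\ \xi_1',\ w_1',\ \xi_1,\ w_2,\ \dots,\ w_T',\ \xi_T .
$$

Let $a=\rho/(1-\rho^2)$. For each $t$, factor $I-\alpha_t\beta_t^\top/a=\mathsf L\mathsf U$, with $\mathsf L$ lower triangular and $\mathsf U$ unit upper triangular. Both factors are $I+O(\tau)$. The only terms of $F_1$ that can violate bandwidth $r+1$ are

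$$
-2a\,\xi_{t-1}^\top\mathsf L\mathsf U\xi_t,\qquad2w_t'\alpha_t^\top\xi_{t-1},\qquad-2w_t\beta_t^\top\xi_t .
$$

Define $F$ by adding to $F_1$, for each $t$, the square

$$
a\Big\|\tfrac{1+\rho}{\gamma}\mathsf U^{-\top}\xi_t'-\mathsf L^\top\xi_{t-1}-\mathsf U\xi_t-a^{-1}\mathsf U^{-\top}\beta_tw_t+a^{-1}\mathsf L^{-1}\alpha_tw_t'\Big\|^2 .
$$

This square cancels all three terms, and its minimum over $\xi'_t$ is zero. It couples $\xi_{t-1}$ to $\xi_t'$ through the lower triangular matrix $\mathsf L\mathsf U^{-\top}$, and $\xi_t'$ to $\xi_t$ through a multiple of $I$. Its other couplings join variables at distance at most $r+1$. Thus the matrix $Q'$ of $F$ has bandwidth $r+1$.

Let $F^0$, with matrix $Q^0$, be the function obtained when all $\alpha_t,\beta_t,h_t$ vanish. Expanding gives

$$
F^0=\|\xi_0\|^2+\sum_t\frac{\|\xi_t'-\gamma\xi_{t-1}\|^2+\|\xi_t-\gamma\xi_t'\|^2}{1-\gamma^2}+\sum_t\big[w_t^2+w_t'^2+2\gamma w_tw_t'-2(w_t+w_t')\big].
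$$

The part in $\xi,\xi'$ consists of $r$ copies of the inverse of the Toeplitz matrix $(\gamma^{|i-j|})$, whose symbol has range $[1/\Omega,\Omega]$. Each pair $(w_t,w'_t)$ contributes the eigenvalues $1\pm\gamma$. So the spectrum of $Q^0$ lies in $[1/\Omega,\Omega]$. The linear and quadratic coefficients of $F-F^0$ are $O(\tau)$. By bandedness, $\|Q'-Q^0\|=O(\tau)$.

**Step 4: forcing the supports.** Let $x$ list the scalars $w_t,w_t'$ together with the coordinates of $\xi_t,\xi_t'$ increased by $\Omega$. We call the latter *wire coordinates*. A set $S$ of coordinates is *proper* if it contains all wire coordinates and exactly one member of each pair. Put $\mu_0=1/(1+\gamma)$. We claim that $F(x)+\mu_0|S|$, over all $S$ and all $x$ supported in $S$, is minimized at a proper $S$.

Given $(x,S)$, choose a proper $\bar S$ that agrees with $S$ on each pair of which $S$ contains exactly one member. Let $\bar x$ minimize $F$ on $\bar S$. By Lemma 1, applied to a multiple of $Q'$, each entry of $\bar x$ is within $O(\tau)$ of the corresponding minimizer of $F^0$. That minimizer equals $\Omega$ on wire coordinates and $1$ on the selected scalars. Hence $\nabla F(\bar x)$ is zero on $\bar S$ and equals $2\gamma-2+O(\tau)$ elsewhere. With $\Delta=x-\bar x$,

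$$
F(x)+\mu_0|S|-F(\bar x)-\mu_0|\bar S|\ \ge\ \nabla F(\bar x)^\top\Delta+(1-O(\tau))\Delta^\top Q^0\Delta+\mu_0(|S|-|\bar S|).
$$

Bound the wire part of $Q^0$ below by $I/\Omega$. The right side then splits over wire coordinates and pairs:

- A wire coordinate in $S$, or a pair with exactly one member in $S$, contributes at least $0$.
- A wire coordinate outside $S$ contributes at least $\Omega-\mu_0-O(\tau)$.
- A pair with no member in $S$ contributes at least $1-\mu_0-O(\tau)$.
- A pair with both members in $S$ contributes at least $\mu_0-(1-\gamma)^2/(1-\gamma^2)-O(\tau)$.

The last three bounds are at least $\gamma/(1+\gamma)-O(\tau)$, which is positive for small $\tau$. This proves the claim. All proper sets have the same size, so $\min_x\{F(x)+\mu_0\|x\|_0\}$ equals $\min_\sigma E(\sigma)$ plus a constant independent of the prices.

**Step 5: normalization.** Write $F(x)=x^\top Q'x-2y'^\top x+F(0)$, where $\|y'\|_\infty=O(1)$. Choose a rational $\lambda_0$ with $\Omega/\kappa<\lambda_0<1/\Omega$. For small $\tau$, the matrix $Q=Q'/\lambda_0$ satisfies $I\preceq Q\preceq\kappa I$. For a large constant $C$, put $y=y'/(\lambda_0C)$ and $\mu=\mu_0/(2\lambda_0C^2)$. This instance belongs to $\mathcal M(r+1,\kappa)$, and

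$$
f(x)=\tfrac12\|y\|^2+\frac{F(Cx)-F(0)+\mu_0\|x\|_0}{2\lambda_0C^2}.
$$

The groups are $(\xi_{t-1},w_t,\xi_t',w_t')$ for $t\le T$, followed by $\xi_T$. Since $h_t$ occurs only in the $t$th bracket of $F_1$, we obtain (3) with the stated dependence on prices. All operations used are rational. ∎

## 5 A lower bound on time

**Theorem 2.** *Assume SETH. For every $k\ge2$ and $0<\eta<(k-1)/2$ there is $\kappa$ with the following property. No algorithm estimates $f^*$ within $\varepsilon$ on rational instances in $\mathcal M(k,\kappa)$ in total time $(1/\varepsilon)^{(k-1)/2-\eta}$ times a polynomial in the encoding length.*

Encoding Subset Sum by running sums is a standard device; see, for example, Del Pia and Khajavirad (2026). Proposition 1 lets us do so with $k-1$ sums at once and a fixed condition number.

*Proof.* Put $\zeta=\eta/r$ and take $\delta$ from Lemma 2. Choose a rational $\gamma<1$ with $\gamma^{-2r}<2^\delta$, and choose $\kappa$ as in Proposition 1.

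Consider $q$ positive integers, each at most the target $t$. Let $\beta=\lceil(t+1)^{1/r}\rceil$, and let $v_i\in\mathbb Z^r$ list the base-$\beta$ digits of item $i$. A set of items sums to $t$ exactly when its digit vectors sum to some

$$
u\in\{0,\dots,q\beta-1\}^r\quad\text{with}\quad\sum_ju_j\beta^{j-1}=t .
$$

Each $u_j$ is determined modulo $\beta$ by its predecessors, and $u_r$ is determined exactly. So we can enumerate the at most $q^{r-1}$ such vectors.

For each $u$, use a program with one block of $q$ steps and zero prices. Step $i$ optionally adds $v_i$. The last step also subtracts $u$ and charges $\|s_q\|^2$. The value is zero if some subset has digit sum $u$, and at least one otherwise. The program has magnitude $V=rq\beta$. By (3), the two cases are distinguished by estimating $f^*$ within $\varepsilon=c_0\gamma^{4q}V^{-2}/3$.

The supposed algorithm would therefore solve Subset Sum in time

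$$
\mathrm{poly}(q,\log t)\,\gamma^{-2rq}\,t^{1-2\zeta}=O(t^{1-\zeta}2^{\delta q}),
$$

contrary to Lemma 2. ∎

## 6 A lower bound on memory

**Theorem 3.** *Fix $k\ge2$ and $\eta\in(0,1)$.*

*(a) There is $\kappa$ such that, for all large $n$ and all $\varepsilon\in[1,n^{1-\eta}]$, some $Q$ and $\mu$ allowed in $\mathcal M(k,\kappa)$ force every online algorithm to have memory at least $N^{(k-1)/(k+1)-\eta}$.*

*(b) For every $\kappa>1$, the same holds with the bound $N^\alpha$, for some $\alpha=\alpha(k,\kappa)>0$.*

We first build a test that checks the digits of a register and leaves its content intact. The test lets a program preserve an address indefinitely despite the leak. Such a program can decide whether two sets intersect, and repeating it many times accumulates a gap larger than $\varepsilon$.

### 6.1 A recursive quadratic form

Fix an integer $D\ge2$. Let $P\ge2$ be an integer and put $J=DP$. Consider *place values* $u_1>\dots>u_D\ge1$ with $u_{d-1}\ge16Ju_d$, and set $u_0=16Ju_1$. Define

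$$
\mathcal C_d=\Big\{\sum_{j=1}^du_jg_j:\ g_j\in\{0,\dots,P-1\}\Big\},\qquad\mathcal C_0=\{0\}.
$$

Distinct elements of $\mathcal C_d$ differ by at least $u_d$, because $(P-1)\sum_{j=i+1}^du_j\le u_i-u_d$ for $i\le d$.

We define a quadratic form $\Phi_d^\theta$ in a real variable $\lambda$ and an *admissible* sequence of $3^d$ integers from $\{0,\dots,J\}$. For $d=0$, every such integer $i$ is admissible and $\Phi_0^\theta=(\lambda-\theta i)^2$.

For $d\ge1$, concatenate three admissible sequences $\mathbf i^1,\mathbf i^2,\mathbf i^3$ of level $d-1$. Let $i$ be the last entry of $\mathbf i^1$, let $j$ and $j'$ be the first and last entries of $\mathbf i^2$, and let $i'$ be the first entry of $\mathbf i^3$. The concatenation is admissible if

$$
g=j-i\quad\text{and}\quad g'=j'-i'
$$

both lie in $\{0,\dots,P-1\}$. With $u=u_d$ and $\theta'=2\theta-2u$, put

$$
\Phi_d^\theta=\tfrac14\Phi_{d-1}^{\theta'}(\mathbf i^1)+\tfrac12\Phi_{d-1}^{2u}(\mathbf i^2)+\tfrac14\Phi_{d-1}^{\theta'}(\mathbf i^3)-\tfrac18(\theta'i-2uj)^2-\tfrac18(\theta'i'-2uj')^2. \tag{4}
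$$

The use of three copies, and of an index that holds a sum of digits, follows Mulmuley and Shah (2001).

**Example 1.** For $d=1$, $\theta=0$ and $u_1=1$, the sequence is $(i,j,i')$ and (4) simplifies to $\frac12(\lambda-g)^2+\frac12(\lambda-g')^2$. It vanishes exactly when $\lambda$ is the digit $g$ and $i'=i$. Thus the form checks one digit and restores the index, whose initial value is irrelevant. ∎

For given $\lambda$ and $\theta$, call an admissible sequence *regular, with center $z\in\mathcal C_d$ and index $i$*, if it begins and ends with $i$ and satisfies $\Phi_d^\theta=(\lambda-z-\theta i)^2$.

**Lemma 5.** *Let $0\le d\le D$, $|\theta|\le u_d/4$ and $\lambda\in\mathbb R$.*

*(i) A regular sequence exists for every center $z\in\mathcal C_d$ and every index $0\le i\le J-dP$.*

*(ii) Every admissible sequence that is not regular has $\Phi_d^\theta\ge u_d^2/8$.*

*In particular, $\Phi_d^\theta\ge0$ on all admissible sequences.*

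*Proof.* We use induction on $d$. For $d=0$ every sequence is regular. Let $d\ge1$. Both $|\theta'|$ and $2u$ are at most $\frac52u\le u_{d-1}/4$, so the hypothesis applies to the three parts.

**Case 1: the parts are regular with a common center $z$.** Then $j=j'$. Apply twice the identity

$$
\tfrac14(l-A)^2+\tfrac14(l-B)^2-\tfrac18(A-B)^2=\tfrac12\big(l-\tfrac{A+B}2\big)^2
$$

with $l=\lambda-z$. This gives

$$
\Phi_d^\theta=\tfrac12(\lambda-z-ug-\theta i)^2+\tfrac12(\lambda-z-ug'-\theta i')^2 .
$$

Note that $i'-i=g-g'$. If $g=g'$, the sequence is regular with center $z+ug$. This proves (i), by choosing parts with indices $i$, $i+g$ and $i$. If $g\ne g'$, the two squared quantities differ by $|(u-\theta)(g-g')|\ge\frac34u$. Hence $\Phi_d^\theta\ge\frac14(\frac34u)^2\ge u^2/8$.

**Case 2: all other sequences.** We show that the first three terms of (4) sum to at least $u_{d-1}^2/32$. If some part is not regular, this follows from (ii). Otherwise two adjacent parts have different centers, say $z_1\ne z_2$ for the first two. Then $\lambda-z_1-\theta'i$ and $\lambda-z_2-2uj$ differ by at least $u_{d-1}-\frac92uJ\ge u_{d-1}/2$. Their squares contribute at least $\frac18(u_{d-1}/2)^2$, as required.

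The two subtracted terms in (4) total at most $\frac14(\frac92uJ)^2\le6u^2J^2$. Since $u_{d-1}^2/32\ge8u^2J^2$, we get $\Phi_d^\theta\ge2u^2J^2\ge u^2/8$. ∎

### 6.2 Testing a register in place

The next proposition evaluates $\Phi_D^0$ in the same register that holds $\lambda$.

**Proposition 2.** *There is a sequence of $O(\log P)$ steps within a block, acting on one register, with zero prices and increments $O(u_1J^3)$, that has the following properties for every initial content $s\in\mathbb R$.*

*(i) Every run has nonnegative cost.*

*(ii) A run of cost less than $1/8$ ends with content $s$ and has cost $(s-z)^2$ for some $z\in\mathcal C_D$.*

*(iii) If $s\in\mathcal C_D$, some run has cost zero.*

*The implied constants depend only on $D$.*

*Proof.* A *guess* adds $ag$ to the register, where $a$ is fixed and the run chooses an integer $g$ in a prescribed range $\{0,\dots,\bar g\}$ with $\bar g\le J$. Such a range is the set of subset sums of $O(\log J)$ integers, so a guess takes $O(\log J)$ steps. At first we also allow a guess to be charged a multiple of $g^2$. Step 2 removes these charges.

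**Step 1: storing the index.** Unrolling (4), and using $2ii'=i^2+i'^2-(i'-i)^2$, gives

$$
\Phi_D^0=\sum_{t\le3^D}\big[w_t(\lambda-\theta_ti_t)^2+c_ti_t^2\big]+\sum_{t<3^D}c_t'(i_{t+1}-i_t)^2 .
$$

Here $4^{-D}\le w_t\le1/4$, $|\theta_t|\le3u_1$ and $c_t,c_t'=O(u_1^2)$. Admissibility means that $i_{t+1}=i_t+\pi_tg_t$, for fixed signs $\pi_t$ and some $g_t\in\{0,\dots,P-1\}$.

Let $K=C_1u_1J$ for a large constant $C_1$. For $t=1,\dots,3^D$, do the following.

1. Guess $i_t\in\{0,\dots,J\}$, with $i_1=0$ prescribed, and add $2(-1)^tKi_t$. Let $s^-$ and $s^+$ be the contents before and after, and let $\lambda_t$ be their average. Charge $w_t(\lambda_t-\theta_ti_t)^2+c_ti_t^2$.
2. If $t<3^D$, guess $g_t\in\{0,\dots,P-1\}$, add $(-1)^tK\pi_tg_t$, and charge $c_t'g_t^2$.

The first charge has the allowed form. Indeed, with $e=(-1)^t\theta_t/K$,

$$
(\lambda_t-\theta_ti_t)^2=\tfrac{1+e}2(s^-)^2+\tfrac{1-e}2(s^+)^2+(\theta_t^2-K^2)i_t^2 .
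$$

We have $\lambda_1=s$ and $\lambda_{t+1}-\lambda_t=(-1)^tK(i_t+\pi_tg_t-i_{t+1})$.

If all $\lambda_t$ are equal, the guessed sequence is admissible and the cost is $\Phi_D^0$ at $\lambda=s$. If the sequence is also regular, its last entry is $0$, so the final content is $s$. If instead $\lambda_{t+1}\ne\lambda_t$ for some $t$, these two numbers differ by at least $K$. The cost is then at least

$$
\tfrac12\,4^{-D}(K-6u_1J)^2-O(u_1^2J^2)\ge1
$$

for large $C_1$. Properties (i)–(iii) now follow from Lemma 5.

**Step 2: removing the charges on guesses.** Renumber all guesses and contents consecutively. The procedure takes the form

$$
s_t=s_{t-1}+a_tg_t,\qquad\text{cost}=\sum_{t\ge0}\omega_ts_t^2+\sum_{t\ge1}\bar c_tg_t^2,
$$

with $|a_t|\in\{K,2K\}$, $4^{-D-1}\le\omega_t\le1/4$ and $\bar c_t=O(K^2)$.

Let $K'=C_2KJ$ for a large constant $C_2$. Replace each guess by two guesses $g_t,g_t'$ with the same range:

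$$
\tilde s_t=s_{t-1}+K'g_t,\qquad s_t=\tilde s_t-(K'-a_t)g_t'.
$$

In the cost, replace $g_t^2$ by

$$
\frac{s_{t-1}^2}{K'a_t}+\frac{\tilde s_t^2}{K'(K'-a_t)}-\frac{s_t^2}{a_t(K'-a_t)}. \tag{5}
$$

If $g_t'=g_t$, then (5) is the second divided difference of $v\mapsto(s_{t-1}+vg_t)^2$ at the points $0,K',a_t$, so it equals $g_t^2$. Runs in which all paired guesses agree therefore behave as before.

The replacement changes the coefficient of each $s_t^2$ by $O(1/C_2)$. It gives $\tilde s_t^2$ a coefficient $O(K^2/K'^2)$, and $\tilde s_t^2\le2s_{t-1}^2+2K'^2J^2$. For large $C_2$, all coefficients thus lie in $[-1,1]$ and every run satisfies

$$
\text{cost}\ge4^{-D-2}\sum_ts_t^2-O(K^2J^2),
$$

with an implied constant independent of $C_2$. If $g_t'\ne g_t$ for some $t$, then $|s_t-s_{t-1}|\ge K'/2$, so $s_{t-1}^2+s_t^2\ge K'^2/8$. Such a run costs at least $1$ when $C_2$ is large. Hence (i)–(iii) still hold. The increments are $O(K'J)=O(u_1J^3)$. ∎

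Now let $\beta\ge16J$ be an integer. To *refresh* a register, do the following for $j=D-1,\dots,0$. Guess $g\in\{0,\dots,P-1\}$ and add $(\beta^{j+1}-\beta^j)g$. Then apply Proposition 2 with the place values $\{\beta^i:0\le i\le D,\ i\ne j\}$.

**Lemma 6.** *Every run of a refresh has nonnegative cost. Suppose that the initial content is $\nu+e$, where $|e|<1/4$ and $\nu=\sum_{j<D}\nu_j\beta^j$ with integers $|\nu_j|<2P$. If a run costs less than $1/16$, then all $\nu_j$ lie in $\{0,\dots,P-1\}$ and the run ends with content $\beta\nu+e$. If all $\nu_j$ lie in this range and $e=0$, some run has cost zero.*

*Proof.* Each test has nonnegative cost. In a run of cost less than $1/16$, each test therefore preserves the content and finds it within $1/4$ of an integer $z$ in its set $\mathcal C_D$. The content is an integer plus $e$, so that integer equals $z$.

Both integers are given as combinations of powers of $\beta$, with coefficients that differ by less than $4P\le\beta$. Hence the coefficients agree. The coefficient of $\beta^j$ in $z$ is zero, so the guess is $g=\nu_j$. Thus each digit is in range and moves up one place. For the last statement, guess $g=\nu_j$ each time and use Proposition 2(iii). ∎

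### 6.3 A program that counts disjoint pairs

Fix a positive integer $q$. For a large integer $m$, put

$$
P=\lfloor2^m/(16D)\rfloor,\qquad\beta=2^{qm}.
$$

Each block of our program consists of one step, called its *action*, followed by a refresh of each of the $r$ registers. After padding with idle steps, the block length is $L=L_0m$, where $L_0$ depends only on $r$ and $D$. Take the leak to be

$$
\rho=2^{-q/L_0}.
$$

This leak does not depend on $m$. Each block begins by dividing the contents by $\rho^{-L}=\beta$, and the refreshes compensate for that division. The magnitude is $V=O(\beta^{D+3})$.

The registers together hold an $r\times D$ array of base-$\beta$ digits. Call its first entry the *flag*. An *address* is an array with entries in $\{0,\dots,P-1\}$ and flag $P-1$. We number the $M=P^{rD-1}$ addresses by $[M]$.

Given $A,B\subseteq[M]$ with $B\ne\emptyset$, a *round* consists of $2M+4$ blocks with the following actions.

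1. Charge $\|s\|^2$.
2. For each $a\in[M]$, optionally add address $a$. The price is $0$ if $a\in A$ and $1/16$ otherwise.
3. Subtract $P-1$ from the flag.
4. Add $P-1$ to the flag.
5. For each $a\in[M]$, optionally subtract address $a$. The price is $0$ if $a\in B$ and $1/16$ otherwise.
6. Charge $\|s\|^2$.

The sets $A$ and $B$ enter only through the prices.

**Proposition 3.** *The program formed by rounds for $(A_1,B_1),\dots,(A_Z,B_Z)$ has value $\frac1{16}\,|\{j:A_j\cap B_j=\emptyset\}|$.*

*Proof.* Suppose a round starts with zero contents. Choose an address in $B$, and in $A\cap B$ if possible. Add it, subtract it later, and use refreshes of cost zero. The round ends with zero contents. Its cost is $0$ if the sets intersect and $1/16$ otherwise. This proves the upper bound.

For the lower bound, note that every action and every refresh has nonnegative cost, whatever the contents. Consider a round of cost less than $1/16$. At its first action the contents are within $1/4$ of the zero array. Lemma 6 then applies to each block in turn. It shows that the digits stay in range and change only through the actions, while the errors stay below $1/4$.

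Two additions in item 2 would put the flag out of range. So would item 3 if no addition had been made. Hence exactly one address is added. In item 5, a second subtraction would make the flag negative. Item 6 forces the final array to be zero, so the added address is also subtracted. Both prices must be zero, and the address lies in $A\cap B$. ∎

### 6.4 From counting to memory

The last ingredient is a streaming bound of a standard kind. It combines the difficulty of predicting a random parity from a short summary (compare Ben-Aroya, Regev and de Wolf 2008) with a hybrid argument as in Kapralov, Khanna and Sudan (2015). We give a direct proof.

**Lemma 7.** *For every $\zeta\in(0,1)$ and $C\ge1$ there is $c>0$ with the following property. Let $M$ and $Z\le M^C$ be large enough. Suppose a randomized algorithm reads subsets $A_1,B_1,\dots,A_Z,B_Z$ of $[M]$ once, in order, with all $B_j\ne\emptyset$. If it estimates the number of disjoint pairs within $cZ$ with probability at least $2/3$, then its memory exceeds $M^{1-\zeta}$.*

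*Proof.* Let $d=\lceil8(C+1)/\zeta\rceil$, and fix $d$ disjoint groups of $M'=\lfloor M/d\rfloor$ elements. Let $A$ be a uniform subset of $[M]$. Independently, let $B$ contain one uniform element from each group. Put $\chi(A,B)=(-1)^{|A\cap B|}$, and let $\mathcal D_\pm$ be the law of $(A,B)$ conditioned on $\chi=\pm1$. Under $\mathcal D_-$ the sets always intersect. Under $\mathcal D_+$ they are disjoint with probability $2^{1-d}$.

Let $\pi(A)$ be any summary of $M^{1-\zeta}$ bits. The laws $\mathcal D_\pm$ have densities $1\pm\chi$. So the total variation distance between the two induced laws of $(\pi(A),B)$ is

$$
\Delta=\mathbb E\,\big|\mathbb E[\chi\mid\pi(A),B]\big|,
$$

with expectations taken under the unconditioned law.

Let $A'$ be a conditionally independent copy of $A$ given $\pi(A)$. Let $X_l$ be the average of $(-1)^{\mathbf 1[a\in A]+\mathbf 1[a\in A']}$ over the elements $a$ of group $l$. By Cauchy–Schwarz,

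$$
\Delta^2\le\mathbb E[\chi(A,B)\chi(A',B)]=\mathbb E\prod_{l=1}^dX_l .
$$

For fixed $A$ and uniform $A'$, Hoeffding's inequality gives $\Pr[|X_l|>\tau]\le2e^{-\tau^2M'/2}$. Conditioning on the value of $\pi(A')$ multiplies this bound by at most the reciprocal of that value's probability. Averaging over the values of the summary yields

$$
\Delta^2\le\tau^d+2d\cdot2^{M^{1-\zeta}}e^{-\tau^2M'/2}.
$$

With $\tau=M^{-\zeta/4}$ and $M$ large, we get $\Delta\le2M^{-d\zeta/8}\le2M^{-C-1}$.

Suppose the algorithm has memory at most $M^{1-\zeta}$. Draw the pairs independently, and change their laws from $\mathcal D_-$ to $\mathcal D_+$ one at a time. With the random string and the other pairs fixed, the output depends on pair $j$ only through $B_j$ and the memory content after $A_j$. So each change moves the output law by at most $\Delta$. All changes together move it by at most $Z\Delta\le2/M$.

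The count is zero when all pairs come from $\mathcal D_-$. When all come from $\mathcal D_+$, it is at least $2^{-d}Z$ with probability tending to one as $Z$ grows. With $c=2^{-d-2}$, the two output laws must therefore be at distance at least $1/3-o(1)$. This is a contradiction. ∎

*Proof of Theorem 3.* Fix $D$ and $q$. Put $\gamma=2^{-q/(2L_0)}$ and take $\kappa>((1+\gamma)/(1-\gamma))^2$. Define

$$
\Gamma=rD-1+q(2D+8),\qquad\alpha_0=(rD-1)/\Gamma .
$$

Let $m$ be the largest integer with $m^22^{m\Gamma}\le N$. Then $M=N^{\alpha_0-o(1)}$.

Apply Proposition 1 to the program of Section 6.3, with as many rounds as fit in $n$ variables. Pad the instance with an identity block and zero observations. The number of rounds is $Z=\Theta(n/(mM))$. Since $n^\eta\le N\le n$, we have $Z\to\infty$ and $Z\le M^{O(1)}$. Neither $Q$ nor $\mu$ depends on the sets.

By (3) and Proposition 3, $f^*$ equals the offset terms plus $\delta$ times the number of disjoint pairs, where $\delta\ge c'\beta^{-2D-8}$ for a constant $c'>0$. Thus, for a constant $c''>0$,

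$$
\delta Z\ \ge\ \frac{c''n}{m2^{m\Gamma}}\ \ge\ c''m\varepsilon .
$$

An estimate of $f^*$ within $\varepsilon$, together with the offset within $1$, therefore gives the count within $o(Z)$.

Each membership bit of $A_1,B_1,A_2,\dots$ sets one price, and these prices occur in the same order. By Proposition 1, we can generate $y$ while reading the sets, remembering only the previous price. We can also accumulate $\sum_to_t$ within $1$ using $O(\log n)$ bits. An online algorithm for (1) thus gives an algorithm as in Lemma 7 with $O(\log n)$ additional bits. Since $\zeta$ is arbitrary, its memory is at least $N^{\alpha_0-o(1)}$.

For (a), take $q=1$. Then

$$
\alpha_0=\frac{rD-1}{(r+2)D+7}\ \longrightarrow\ \frac r{r+2}=\frac{k-1}{k+1}\qquad\text{as }D\to\infty,
$$

so a large constant $D$ suffices. For (b), take $D=2$ and choose $q$ so large that $((1+\gamma)/(1-\gamma))^2<\kappa$. This is possible because $L_0$ does not depend on $q$. Then $\alpha=\alpha_0/2$ works. ∎

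**Remark 1.** Consider a decision diagram built from $Q$ whose arc lengths are polynomially bounded and depend on the last $O(\log N)$ observations. The truncated diagrams of Gómez et al. (2024) have this form. If the diagram has width $W$, its forward shortest path pass can be run online, to precision $\varepsilon$, with $O((W+\log N)\log(nN))$ bits. By Theorem 3, no rule for merging states can guarantee an error of at most $1/2$ with width $n^{o(1)}$. This holds already for bandwidth two and condition numbers arbitrarily close to one. ∎
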